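\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\re}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\bla}{{\boldsymbol \lambda}}
\newcommand{\bom}{{\boldsymbol \omega}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\sect}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}\medskip}
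\newcommand{\eop}{{\hfill$\Box$}\medskip}

\title{The size of polyhedral invariant cones\\ of contracting matrix families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the common invariant cone problem return polyhedral cones,
often very large ones. We ask how small such a cone can be made. Suppose that
$m\ge2$ matrices of size $d\times d$ map a cone into its interior and contract
its Hilbert metric by a factor $t>1$, and put $\kappa=\ln m/\ln t$. For fixed
$m,t$ and $d\to\infty$, there is always an invariant cone with at most
$d^{\,\kappa/2+1+o(1)}$ edges, while for an open set of irreducible families
every invariant cone has at least $d^{\,\kappa/2-1-o(1)}$ edges. The same holds
for facets. If the cone may be described by linear inequalities with auxiliary
variables, the leading term of the exponent is halved: $d^{\,\kappa/4+1+o(1)}$
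inequalities suffice and $d^{\,\kappa/4-1-o(1)}$ may be necessary. Consequences
for nonnegative realizations and polytope Lyapunov norms are derived.
\end{abstract}

\sect{1. Introduction}

Let $\cA=\{A_1,\ldots,A_m\}$ be a family of real $d\times d$ matrices. By an
{\em invariant cone} of $\cA$ we mean a proper (closed, convex, pointed and
full-dimensional) cone $P\subset\re^d$ such that $A_iP\subset P$ for all~$i$.
We study the size of the simplest polyhedral invariant cone of a family that
preserves some cone with a fixed margin. In the worst case this size grows as
a power of~$d$. We find the exponent to within $\pm1$ for three ways of
describing the cone: by edges, by facets, and by a linear lift.
\smallskip

\textbf{1.1. Motivation}. The existence of an invariant cone is undecidable in
general~\cite{P10}. Mejstrik and Protasov~\cite{MP} showed that in small
dimensions it can usually be settled in practice. Their Polyhedral Cone
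Algorithm widens the images of the current cone by a factor $t>1$ and adds new
edges until the cone becomes invariant. The output can be large. Near the
threshold of existence of a cone, they report thousands of edges on average
for $3\le d\le7$, and they find the algorithm usually too slow for $d\ge6$.

This raises two questions. Is a rapid growth with the dimension caused by the
algorithm, or may all invariant cones be large, even when the margin is fixed?
And how much would be gained by storing a cone in a form other than the list
of its edges?
\smallskip

\textbf{1.2. The problem. What is known?} We measure the margin in the
Hilbert projective metric $d_K$ of a cone $K$, which is recalled in Section~2.

\begin{defi}\label{d.contr}
Let $t>1$. A family $\cA$ is {\em $t$-contracting} if there is a proper cone
$K$, not necessarily polyhedral, such that
$A_i(K\setminus\{0\})\subset\inte K$ and
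$d_K(A_i\bx,A_i\by)\le t^{-1}d_K(\bx,\by)$ for all $\bx,\by\in\inte K$ and
all~$i$.
\end{defi}

\begin{defi}\label{d.lift}
A {\em lift of size $N$} of a cone $P$ is a triple $(V,Q,\pi)$, where $V$ is a
finite-dimensional linear space, $Q\subset V$ is defined by $N$ homogeneous
linear inequalities $\varphi_j\ge0$, and $\pi$ is a linear map with $\pi Q=P$.
The lift is {\em equivariant} for $\cA$ if there are linear operators
$\hat A_i$ on $V$ such that $\hat A_iQ\subset Q$ and $\pi\hat A_i=A_i\pi$.
\end{defi}

A cone with $N$ edges or $N$ facets has a lift of size~$N$. The least size of
a lift is known as the extension complexity~\cite{Y}.

The closest lower bound known to us is due to Ahmadi and Jungers~\cite{AJ}:
stable pairs of $2\times2$ matrices may require polytope Lyapunov functions
with arbitrarily many facets. There the margin tends to zero. The same is true
of the examples of large nonnegative realizations in a fixed
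dimension~\cite{BF}. For one matrix in the plane, the exact relation between
the margin and the number of vertices comes from the Karpelevi\v{c} theorem,
see~\cite{VG}. Without a margin, the existence of polyhedral invariants for
programs over linear arithmetic is undecidable~\cite{Mon}.

In the other direction, the joint spectral radius can be approximated with
relative error $\varepsilon$ in time $d^{\,O(\ln m/\varepsilon)}$~\cite{BN},
and Lyapunov functions with guaranteed accuracy are constructed
in~\cite{AJPR}. We know of no earlier lower bound showing that invariant cones
need an exponent of this order, and of no determination of its leading
constant.
\smallskip

\textbf{1.3. The roadmap of the results}. Fix $m\ge2$ and $t>1$, and put
$$
\kappa\ =\ \frac{\ln m}{\ln t}\,.
$$
For each $t$-contracting family of $m$ matrices take its smallest polyhedral
invariant cone, and then take the worst family. As $d\to\infty$, we obtain the
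following bounds.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|c|c|}
\hline
\mbox{measure of size} & \mbox{lower bound} & \mbox{upper bound}\\ \hline
\mbox{number of edges} & d^{\,\kappa/2-1-o(1)} & d^{\,\kappa/2+1+o(1)}\\
\mbox{number of facets} & d^{\,\kappa/2-1-o(1)} & d^{\,\kappa/2+1+o(1)}\\
\mbox{size of a lift, equivariant or not} &
 d^{\,\kappa/4-1-o(1)} & d^{\,\kappa/4+1+o(1)}\\ \hline
\end{array}
$$
The bounds are most informative when $t$ is close to one. For pairs of
matrices with $t=1.01$, the exponent lies between $33.8$ and $35.9$ for edges,
and between $16.4$ and $18.5$ for lifts. All statements are asymptotic in~$d$,
and we do not determine the additive constants in the exponents.

The upper bounds are proved in Section~3 (Theorem~\ref{th.upper}). The
exponent for lifts is halved by cutting long products in the middle: the first
half is handled by images of a polytope and the second half by preimages.

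Section~4 contains an estimate for sums of products of random orthogonal
matrices. It yields the lower bounds for edges and facets (Section~5,
Theorem~\ref{th.edges}) and for lifts (Section~6, Theorem~\ref{th.lift}). Each
holds on an open set of families, hence for some irreducible families of
integer matrices. So no algorithm that returns the edges of a cone can improve
the leading term $\kappa/2$, and no algorithm that returns a linear
description of it can improve $\kappa/4$.

In Section~7 we obtain the corresponding exponents for nonnegative
realizations and for polytope Lyapunov norms.
\smallskip

\textbf{1.4. Notation}. The numbers $m,t$ are fixed. The constants $C$, the
symbols $O(\cdot)$, $o(\cdot)$ and the meaning of ``large $d$'' depend only
on $m,t$. We put $\gamma=1/\ln d$. Words are over the alphabet
$\{1,\ldots,m\}$. For $w=i_1\ldots i_k$, we write $|w|=k$ and
$A_w=A_{i_k}\cdots A_{i_1}$, and similarly for other families. The mean matrix
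is $\bar A=\frac1m\sum_iA_i$. The Euclidean norm and its operator norm are
denoted by $\|\cdot\|$, and the dual cone by $K^*$. A vector of $\re^d$ is
often written as $(x_0,\bxi)$ with $\bxi\in\re^{d-1}$, and $\be_0=(1,0)$.
For a polytope $D$, we set $\hat D=\cone(\{1\}\times D)$. The nonnegative
rank $\rank_+H$ is the least number of nonnegative rank-one matrices whose
sum is~$H$.

\sect{2. Contracting families}

A proper cone $K$ defines the order $\bx\le\by\Leftrightarrow\by-\bx\in K$.
For $\br\in\inte K$ and $\bx\in\re^d$, let $\mu_-$ be the largest and $\mu_+$
the smallest number such that $\mu_-\br\le\bx\le\mu_+\br$. We put
$$
\|\bx\|_{\br}=\mu_+-\mu_-\,,\qquad
d_K(\bx,\br)=\ln(\mu_+/\mu_-)\quad\mbox{if }\bx\in\inte K .
$$
The first quantity is a seminorm with kernel $\re\br$. We use Birkhoff's
theorem in the following form.
\medskip

\noindent\textbf{Theorem A}~\cite[Theorem~2.9]{LN}. {\em Let
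$A(K\setminus\{0\})\subset\inte K$, and let $\Delta(A)$ be the $d_K$-diameter
of $A(\inte K)$. Then the Lipschitz constant of $A$ on $(\inte K,d_K)$ equals
$\tanh(\Delta(A)/4)$.}
\medskip

Thus the inequality in Definition~\ref{d.contr} is equivalent to
$\Delta(A_i)\le\Delta_t:=2\ln\frac{t+1}{t-1}$. Since
$$
\Delta(A)=\sup\Bigl\{\ln
\frac{(\by,A\bx)(\by',A\bx')}{(\by,A\bx')(\by',A\bx)}\ :\
\bx,\bx'\in\inte K,\ \ \by,\by'\in\inte K^*\Bigr\},
$$
the transpose of a $t$-contracting family is $t$-contracting, with the
cone~$K^*$. Moreover,
$d_K(\br+\varepsilon\bx,\br)=\varepsilon\|\bx\|_{\br}+O(\varepsilon^2)$ as
$\varepsilon\downarrow0$. Hence a $t$-contracting family satisfies
\begin{equation}\label{eq.osc}
\|A_i\bx\|_{A_i\br}\ \le\ t^{-1}\|\bx\|_{\br}\,,\qquad
\bx\in\re^d,\ \br\in\inte K .
\end{equation}

All our examples come from the next lemma.

\begin{lemma}\label{l.norm}
Let $\|\cdot\|_*$ be a norm on $\re^{d-1}$ and
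$K=\{(x_0,\bxi):\|\bxi\|_*\le x_0\}$. If every $A_i$ maps $K\setminus\{0\}$
into $\{(x_0,\bxi):t\|\bxi\|_*<x_0\}$, then $\cA$ and all sufficiently close
families are $t$-contracting.
\end{lemma}
{\tt Proof}. By compactness, the assumption survives small perturbations. Let
$\lambda=\frac{t+1}{t-1}$ and $\|\bxi\|_*,\|\bxi'\|_*\le1/t$. Then
$\|\lambda\bxi-\bxi'\|_*\le(\lambda+1)/t=\lambda-1$, that is,
$(1,\bxi')\le\lambda(1,\bxi)$. By symmetry, the distance between these two
points is at most $2\ln\lambda=\Delta_t$. Now apply Theorem~A.
\eop

Call a family {\em normalized} if $\bar A^k\to\be_0\be_0^T$ as $k\to\infty$.
In this case $\bar A\be_0=\bar A^T\be_0=\be_0$. Let $\cA^0$ be normalized.
The eigenvalue $1$ of its mean matrix is simple and strictly dominant, so it
and its eigenvectors vary continuously under perturbations. Therefore every
nearby family $\cA$ becomes normalized after multiplication by a positive
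number and a change of basis, which tend to $1$ and to the identity as
$\cA\to\cA^0$. These operations do not affect the sizes of invariant cones.
So, when proving a lower bound near $\cA^0$, we may assume $\cA$ normalized.

The following is a simple form of \cite[Theorem~1]{MP}.

\begin{lemma}\label{l.pos}
Let $P$ be an invariant cone of a normalized family $\cA$. After a possible
replacement of $P$ by $-P$, we have $\be_0\in P\cap P^*$. If $\cA$ is
irreducible, then also $x_0>0$ on $P\setminus\{0\}$.
\end{lemma}
{\tt Proof}. If $\bx\in P$, then $x_0\be_0=\lim\bar A^k\bx\in P$. The
coordinate $x_0$ is not identically zero on $P$, and it cannot take both signs
because $P$ is pointed. This gives the first claim. If $\bx\in P$ and $x_0=0$,
then the nonnegative numbers $(A_i\bx)_0$ have mean zero, so all of them
vanish. Hence such vectors span a common invariant subspace contained in
$\{x_0=0\}$. For an irreducible family this subspace is zero.
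\eop

\sect{3. Construction of small invariant cones}

\begin{theorem}\label{th.upper}
Fix $m\ge2$ and $t>1$. For all large $d$, every $t$-contracting family of $m$
matrices of size $d\times d$ has

\noindent\textbf{a)} an invariant cone with at most
$Cd^{\,\kappa/2+1}(\ln d)^{2\kappa}$ edges, and an invariant cone with at most
that many facets;

\noindent\textbf{b)} an invariant cone with an equivariant lift of size at
most $Cd^{\,\kappa/4+1}(\ln d)^{2\kappa}$.
\end{theorem}

We reduce the theorem to a statement about linear contractions placed on the
arcs of a graph. The use of a graph of recent switchings follows the
path-complete Lyapunov functions of~\cite{AJPR}. We also need the case $k=1$
of Barvinok's approximation theorem.
\medskip

\noindent\textbf{Theorem B}~\cite[Theorem~1.1]{Bar}. {\em For every convex
body $B=-B$ in $\re^{d-1}$, there is a polytope $S=-S$ with at most $8d$
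vertices such that $S\subset B\subset3\sqrt d\,S$.}

\begin{lemma}\label{l.graph}
Consider a finite directed graph with $m$ arcs entering and $m$ arcs leaving
each node, and a linear space $X$ of dimension $d-1$. Let $0<\theta<1$.
Suppose that each node $\sigma$ carries a convex body
$B_\sigma=-B_\sigma\subset X$, and each arc $e:\sigma\to\sigma'$ carries a
linear operator $T_e$, a point $\ba_e$ and a linear functional $b_e$ with
$$
T_eB_\sigma\subset\theta B_{\sigma'},\qquad \ba_e\in B_{\sigma'},\qquad
b_e\ge-1\ \mbox{ on }B_\sigma .
$$
Let $L$ be an integer with $\theta^L\le1/(3\sqrt d)$, and let $q=8d+2m$. Then
there are polytopes $D_\sigma\subset X$ with $0\in\inte D_\sigma$ such that
\begin{equation}\label{eq.D}
T_eD_\sigma\subset D_{\sigma'},\qquad \ba_e\in D_{\sigma'},\qquad
b_e\ge-1\ \mbox{ on }D_\sigma .
\end{equation}
They can be chosen to have either one of the following properties:

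\noindent\textbf{a)} each $D_\sigma$ has at most $qm^L$ vertices;

\noindent\textbf{b)} each $\hat D_\sigma$ has a lift
$(V_\sigma,Q_\sigma,\pi_\sigma)$ of size at most $6qm^{L/2}$, and there are
linear maps $\hat T_e:V_\sigma\to V_{\sigma'}$ with
$\hat T_eQ_\sigma\subset Q_{\sigma'}$ and
$\pi_{\sigma'}\hat T_e=\diag(1,T_e)\,\pi_\sigma$.
\end{lemma}
{\tt Proof}. Let $S_\sigma$ be the convex hull of the polytope given by
Theorem~B for $B_\sigma$ and of the points $\ba_e$ of the arcs
entering~$\sigma$. It has at most $8d+m$ vertices, and
$$
\theta^LB_\sigma\subset S_\sigma\subset B_\sigma\subset3\sqrt d\,S_\sigma .
$$
Put $Z_\sigma=\{\bxi\in3\sqrt d\,S_\sigma:\ b_e(\bxi)\ge-1
\mbox{ for all $e$ leaving }\sigma\}$. This polytope contains $B_\sigma$.
For a path $p$, let $T_p$ be the composition of the operators along it.

Fix $k\in\{1,\ldots,L\}$ and define polytopes $D^j_\sigma$, $0\le j<L$, as
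follows.
\begin{itemize}
\item If $j<k$, then $D^j_\sigma$ is the convex hull of the sets $T_pS_\rho$
over all paths $p:\rho\to\sigma$ of length~$j$. In particular,
$D^0_\sigma=S_\sigma$.
\item If $j\ge k$, then $D^j_\sigma$ consists of all $\bxi$ such that, for
every path $p:\sigma\to\rho$, we have $T_p\bxi\in Z_\rho$ when $|p|<L-j$, and
$T_p\bxi\in S_\rho$ when $|p|=L-j$. The empty path is included.
\end{itemize}
All these sets lie in $Z_\sigma$. Put $D^L_\sigma=D^0_\sigma$. We claim that
$T_eD^j_\sigma\subset D^{j+1}_{\sigma'}$ for $0\le j<L$. For $j\ne k-1$ this
follows from the definitions. For $j=k-1$ we have
$T_eD^{k-1}_\sigma\subset\theta^kB_{\sigma'}$. The last set lies in
$D^k_{\sigma'}$: any path $\sigma'\to\rho$ takes it into
$B_\rho\subset Z_\rho$, and a path of length $L-k$ takes it into
$\theta^LB_\rho\subset S_\rho$. Therefore the convex hull $D_\sigma$ of
$D^0_\sigma,\ldots,D^{L-1}_\sigma$ satisfies~(\ref{eq.D}).

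For $k=L$, it has at most $q\sum_{j<L}m^j\le qm^L$ vertices. This proves a).

For b), take $k=\lceil L/2\rceil$. If $j<k$, lift $\hat D^j_\sigma$ to a
nonnegative orthant with one coordinate for each vertex of $D^j_\sigma$. The
size is at most $qm^j$.

If $j\ge k$, use the variables $(x_0,\bxi,(\bla_p))$, where $p$ runs over the
paths $\sigma\to\rho$ of length at most $L-j$. Impose the linear equations
saying that $\bla_p$ is a vector of coefficients that expresses
$(x_0,T_p\bxi)$ through the vectors $(1,\bv)$. Here $\bv$ runs over the
vertices of $S_\rho$ if $|p|=L-j$, and over those of $3\sqrt d\,S_\rho$
otherwise. These equations define the space of the lift. The inequalities are
$\bla_p\ge0$ and, for $|p|<L-j$, also $x_0+b_e(T_p\bxi)\ge0$ for all $e$
leaving~$\rho$. The empty path forces $x_0\ge0$, and $\bxi=0$ when $x_0=0$. So
the projection to $(x_0,\bxi)$ is exactly $\hat D^j_\sigma$. The size is at
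most $2qm^{L-j}$.

Since $\hat D_\sigma=\sum_j\hat D^j_\sigma$, the direct sum of these lifts is
a lift of $\hat D_\sigma$. Its size is at most
$2qm^{k-1}+4qm^{L-k}\le6qm^{L/2}$.

We define $\hat T_e$ from the $j$th summand to the summand $j+1$ (mod $L$). If
$j<k$, send the basis vector of a vertex $\bv$ to any point of the next lifted
cone that lies over $(1,T_e\bv)$. If $k\le j<L-1$, send $(x_0,\bxi,(\bla_p))$
to $(x_0,T_e\bxi,(\bla_{ep}))$, where $ep$ is the arc $e$ followed by~$p$. If
$k\le j=L-1$, send it to $\bla_e$, a vector of coefficients at the vertices of
$S_{\sigma'}=D^0_{\sigma'}$. These maps are linear, preserve the lifted cones,
and lie over $\diag(1,T_e)$.
\eop

\noindent{\tt Proof of Theorem~\ref{th.upper}}. Let $K$ be the cone from
Definition~\ref{d.contr}. Fix $\bc\in\inte K$ and a linear functional $\ell$
that is positive on $K\setminus\{0\}$, and put $X=\ker\ell$. For $\bxi\in X$
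and $\br\in\inte K$, we have $\mu_-\le0\le\mu_+$. Hence $\|\cdot\|_{\br}$ is a
norm on $X$, and
\begin{equation}\label{eq.order}
-\|\bxi\|_{\br}\,\br\ \le\ \bxi\ \le\ \|\bxi\|_{\br}\,\br .
\end{equation}

{\em Step 1. The graph}. Let $\delta=\gamma^2/2$, and let $h$ be the least
positive integer with $t^{1-h}\Delta_t\le\delta$. The nodes are the words of
length $h$. There are $m^h=O((\ln d)^{2\kappa})$ of them. For each letter $i$,
an arc $e$ goes from $\sigma=i_1\ldots i_h$ to $\sigma'=i_2\ldots i_hi$. Put
$$
\br_\sigma=\frac{A_\sigma\bc}{\ell(A_\sigma\bc)}\,,\qquad
\alpha_e=\ell(A_i\br_\sigma),\qquad \by_e=\alpha_e^{-1}A_i\br_\sigma .
$$
Both $\by_e$ and $\br_{\sigma'}$ belong to $A_{\sigma'}(\inte K)$, a set of
diameter at most~$\delta$, and $\ell$ equals $1$ at both points. So, for the
pair $\by_e,\br_{\sigma'}$, we have
$\mu_-\le1\le\mu_+\le\mu_-\exp\delta$. It follows that
\begin{equation}\label{eq.close}
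\|\by_e-\br_{\sigma'}\|_{\br_{\sigma'}}\le\exp\delta-1\le\gamma^2,\qquad
\|\bxi\|_{\br_{\sigma'}}\le\exp(\delta)\,\|\bxi\|_{\by_e}\quad(\bxi\in X).
\end{equation}

{\em Step 2. Linearization}. Let
$B_\sigma=\{\bxi\in X:\|\bxi\|_{\br_\sigma}\le\gamma\}$ and
$$
\ba_e=\frac{\by_e-\br_{\sigma'}}{\gamma}\,,\qquad
b_e(\bxi)=\frac{\ell(A_i\bxi)}{\gamma\alpha_e}\,,\qquad
T_e\bxi=\frac{\alpha_e^{-1}A_i\bxi-\gamma\,b_e(\bxi)\,\by_e}{(1-\gamma)^2}\,.
$$
The operator $T_e$ maps $X$ to $X$. We have $\ba_e\in B_{\sigma'}$
by~(\ref{eq.close}), and $|b_e|\le1$ on $B_\sigma$ by~(\ref{eq.order}).
By (\ref{eq.osc}) and~(\ref{eq.close}), $T_eB_\sigma\subset\theta B_{\sigma'}$
with $\theta=t^{-1}(1-\gamma)^{-2}\exp\delta$. Since
$\ln(1/\theta)=\ln t-O(1/\ln d)$, Lemma~\ref{l.graph} applies with
$L=\frac{\ln d}{2\ln t}+O(1)$. Thus $m^L=O(d^{\,\kappa/2})$.

{\em Step 3. The cone}. With the polytopes of Lemma~\ref{l.graph}, put
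$P=\sum_\sigma\cone(\br_\sigma+D_\sigma)$. This cone is full-dimensional and
is generated by finitely many points of the hyperplane $\ell=1$, so it is
proper. Let $\bxi\in X$ and $b=b_e(\bxi)$. Substituting
$\by_e=\br_{\sigma'}+\gamma\ba_e$, we get
\begin{equation}\label{eq.key}
\begin{split}
\alpha_e^{-1}A_i(x_0\br_\sigma+\bxi)\ =\ &
(1-\gamma)^2(x_0\br_{\sigma'}+T_e\bxi)\\
&+\gamma(x_0+\gamma b)(\br_{\sigma'}+\ba_e)
+\gamma(1-\gamma)(x_0+b)\,\br_{\sigma'} .
\end{split}
\end{equation}
If $(x_0,\bxi)\in\hat D_\sigma$, then $x_0\ge0$ and $x_0+b\ge0$, hence also
$x_0+\gamma b\ge0$. By~(\ref{eq.D}), all three terms on the right lie in $P$.
So $P$ is invariant.

With choice a) in Lemma~\ref{l.graph}, $P$ has at most $qm^{h+L}$ edges, as
required. Applying this to the transposed family and passing to the dual cone
gives the bound for facets.

With choice b), let $V=\bigoplus V_\sigma$ and $Q=\bigoplus Q_\sigma$. For
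$\bz\in V_\sigma$ with $\pi_\sigma\bz=(x_0,\bxi)$, put
$\pi\bz=x_0\br_\sigma+\bxi$. This is a lift of $P$ of size at most
$6qm^{h+L/2}$. Choose $\bz_e,\bz_e'\in Q_{\sigma'}$ lying over $(1,\ba_e)$ and
$(1,0)$ respectively, and define
$$
\hat A_i\bz=\alpha_e\bigl[(1-\gamma)^2\hat T_e\bz
+\gamma(x_0+\gamma b)\bz_e+\gamma(1-\gamma)(x_0+b)\bz_e'\bigr].
$$
This operator is linear and preserves $Q$. By~(\ref{eq.key}),
$\pi\hat A_i=A_i\pi$.
\eop

\sect{4. Sums of products of random orthogonal matrices}

For the lower bounds we need an orbit with many more points than the
dimension, in which no small group of points has a common direction. The next
lemma provides this for all initial vectors at once. It is a one-sided
estimate of restricted isometry type, and its last step is the usual net
argument, as in~\cite{BDDW}. The products share factors, and we handle this
dependence by exposing the factors one layer at a time.

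For integers $n\ge9$ and $1\le L\le n$, put
\begin{equation}\label{eq.sL}
s(n,L)=\Bigl\lfloor\frac{n}{2L\ln m}\Bigr\rfloor,\qquad
\Lambda=2\exp(4\sqrt L).
\end{equation}

\begin{lemma}\label{l.rip}
Let $U_{j,i}$, $1\le j\le L$, $1\le i\le m$, be independent Haar distributed
orthogonal $n\times n$ matrices. For $w=i_1\ldots i_j$, put
$U_w=U_{j,i_j}\cdots U_{1,i_1}$. With probability at least $1-e^{-n}$, every
set $S$ of at most $s=s(n,L)$ words of length $L$ satisfies
$$
\Bigl\|\sum_{w\in S}U_w\Bigr\|\ \le\ \Lambda\sqrt{|S|}\,.
$$
\end{lemma}
{\tt Proof}. We first show that, for fixed vectors $\by_1,\ldots,\by_m$ and an
integer $k\ge1$,
\begin{equation}\label{eq.mom}
\E\Bigl\|\sum_iU_{j,i}\by_i\Bigr\|^{2k}\ \le\
e^{k^2/(n-1)}\Bigl(\sum_i\|\by_i\|^2\Bigr)^k .
\end{equation}
Let $\bg_i$ be independent standard Gaussian vectors in $\re^n$, and let
$\bom_i=\bg_i/\|\bg_i\|$. The sum on the left is distributed as
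$\sum_i\|\by_i\|\bom_i$. The lengths of the $\bg_i$ are independent of their
directions. Also $(\E\|\bg_i\|)^2\ge n-1$, because the variance of $\|\bg_i\|$
is at most one. Jensen's inequality in the lengths gives
$$
(n-1)^k\,\E\Bigl\|\sum_i\|\by_i\|\bom_i\Bigr\|^{2k}\le
\E\Bigl\|\sum_i\|\by_i\|\bg_i\Bigr\|^{2k}=
\Bigl(\sum_i\|\by_i\|^2\Bigr)^k\prod_{l=0}^{k-1}(n+2l).
$$
Since $\frac{n+2l}{n-1}\le\exp\frac{2l+1}{n-1}$, inequality~(\ref{eq.mom})
follows.

Fix a nonempty set $S$ and a unit vector $\bx$. For a word $u$ of length
$L-j$, let $\by_u=\sum_{v:\,vu\in S}U_v\bx$, and put
$Y_j=\sum_{|u|=L-j}\|\by_u\|^2$. Then $Y_0=|S|$ and
$Y_L=\|\sum_{w\in S}U_w\bx\|^2$. For $j\ge1$ we have
$\by_u=\sum_iU_{j,i}\by_{iu}$, where the vectors $\by_{iu}$ depend only on the
layers $1,\ldots,j-1$. Condition on those layers, apply~(\ref{eq.mom}) to each
$u$, and sum by Minkowski's inequality in~$L^k$. This gives
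$\E Y_j^k\le e^{k^2/(n-1)}\E Y_{j-1}^k$.

Take $k=\lceil n/\sqrt L\rceil$. Then $Lk^2\le(n+\sqrt n)^2\le2n(n-1)$, so
$\E Y_L^k\le e^{2n}|S|^k$. By Markov's inequality, the event
$Y_L>e^{8\sqrt L}|S|$ has probability at most $e^{-6n}$.

There are at most $(m^L+1)^s\le m^{2Ls}\le e^n$ sets $S$. The unit sphere has
a $\frac12$-net with at most $5^n\le e^{2n}$ points, and the norm of an
operator is at most twice its maximum on that net. The union bound completes
the proof.
\eop

\sect{5. How many edges are necessary?}

\begin{theorem}\label{th.edges}
Fix $m\ge2$ and $t>1$. For all large $d$, there is a nonempty open set of
irreducible $t$-contracting families of $m$ matrices of size $d\times d$ for
which every polyhedral invariant cone has at least
$$
d^{\,\kappa/2-1}\exp\bigl(-C(\ln d)^{2/3}\bigr)
$$
edges and at least that many facets.
\end{theorem}
{\tt Proof}. {\em Step 1. The family}. Put
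$$
\theta=\frac{1-\gamma}{t}\,,\qquad
L=\Bigl\lfloor\frac{\frac12\ln d-(\ln d)^{2/3}}{\ln t}\Bigr\rfloor .
$$
Write $d-1=Ln_1+(L+1)n_2$ with integers $n_1,n_2\ge d/(4L)$. For large $d$, it
suffices to take the least $n_2\ge d/(4L)$ congruent to $d-1$ modulo~$L$.
Split $\re^{d-1}$ into a cycle of $L$ blocks $\re^{n_1}$ and a cycle of $L+1$
blocks $\re^{n_2}$. Let the orthogonal matrix $W_i$ send each block to the
next block of its cycle by a Haar distributed matrix, all these matrices being
independent.

From any initial block, a product $W_w$ of length $L$ uses $L$ independent
layers and ends in a block that does not depend on~$w$. Apply
Lemma~\ref{l.rip} to each of the $2L+1$ initial blocks. With
$s=\min\{s(n_1,L),s(n_2,L)\}$, we can fix $W_1,\ldots,W_m$ so that
\begin{equation}\label{eq.W}
\Bigl\|\sum_{w\in S}W_w\Bigr\|\le\Lambda\sqrt s\qquad
\mbox{for every set $S$ of $s$ words of length $L$.}
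\end{equation}
We have $d/(C\ln^2d)\le s\le d$, $\ \Lambda=\exp O(\sqrt{\ln d})$, and
$\theta^L\ge C^{-1}d^{-1/2}\exp((\ln d)^{2/3})$. Hence, for large $d$,
\begin{equation}\label{eq.gap}
\theta^L\sqrt s\ >\ 8\Lambda .
\end{equation}

Let $A_i^0=\diag(1,\theta W_i)$. The family $\cA^0$ is normalized and
satisfies Lemma~\ref{l.norm} with the Euclidean norm. Since $m\ge2$, the
families that generate the full matrix algebra form a nonempty Zariski open
set, and they are irreducible. It is therefore enough to prove the bound for
every irreducible normalized family $\cA$ close to~$\cA^0$. For $|w|=L$, write
$$
A_w=\begin{pmatrix}\alpha_w&*\\ \ba_w&C_w\end{pmatrix},
$$
and take the neighbourhood so small that $\alpha_w\le2$ and
$\|C_w-\theta^LW_w\|\le\theta^L/2$ for all such~$w$.

{\em Step 2. Counting the edges}. Let $P$ be an invariant cone with $N$ edges.
By Lemma~\ref{l.pos}, we may assume that $P=\hat D$, where $D$ is a polytope
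that contains~$0$. Let $\bp_1,\ldots,\bp_N$ be its vertices, ordered so that
$R=\|\bp_1\|>0$ is the largest of their norms.

The vectors $A_w(1,0)=(\alpha_w,\ba_w)$ and
$A_w(1,\bp_1)=(\beta_w,\ba_w+C_w\bp_1)$ belong to $P$. The numbers $\beta_w$
are nonnegative, and their mean over $|w|=L$ is $1$, because
$\bar A^T\be_0=\be_0$. So $\beta_w\le2$ for at least half of the words. For
each of these words, both $\ba_w$ and $\ba_w+C_w\bp_1$ lie in $2D$, and
therefore $C_w\bp_1\in2D-2D$.

The unit vector $\bz_w=W_w\bp_1/R$ satisfies
$(C_w\bp_1,\bz_w)\ge\theta^LR/2$. Consequently, there are an index $j$ and a
sign $\varepsilon=\pm1$ such that
$$
\varepsilon\,(\bp_j,\bz_w)\ \ge\ \theta^LR/8 .
$$
Label $w$ by such a pair $(j,\varepsilon)$. If a set $S$ of $s$ words had the
same label, then (\ref{eq.W}) would give
$$
s\,\theta^LR/8\ \le\ \Bigl|\Bigl(\bp_j,\sum_{w\in S}\bz_w\Bigr)\Bigr|\ \le\
R\Lambda\sqrt s\,,
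$$
contrary to~(\ref{eq.gap}). Thus $2Ns\ge m^L/2$, and $N\ge m^L/(4d)$. This is
the required bound.

{\em Step 3. Facets}. The matrices $W_i^T$ also satisfy~(\ref{eq.W}), as one
sees by reversing the words. After shrinking the neighbourhood, Step~2 applies
to the transposed family and its invariant cone $P^*$. The edges of $P^*$
correspond to the facets of~$P$.
\eop

\sect{6. How small can a lift be?}

If $\kappa>8$, then Theorem~\ref{th.upper} gives the families of
Theorem~\ref{th.edges} lifted invariant cones that are smaller, by a power of
$d$, than any invariant cone given by its edges or facets. We now show that in
the worst case the leading term $\kappa/4$ cannot be reduced further.

\begin{theorem}\label{th.lift}
Fix $m\ge2$ and $t>1$. For all large $d$, there is a nonempty open set of
irreducible $t$-contracting families of $m$ matrices of size $d\times d$ for
which every lift of every invariant cone, equivariant or not, has size at
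least
$$
d^{\,\kappa/4-1}\exp\bigl(-C(\ln d)^{2/3}\bigr).
$$
\end{theorem}

We use the easy half of Yannakakis' theorem~\cite{Y}: if $P$ has a lift of
size $N$, then
\begin{equation}\label{eq.yan}
\rank_+\bigl[(\by_u,\bx_w)\bigr]_{u,w}\le N\qquad
\mbox{for any finite systems }\bx_w\in P,\ \by_u\in P^* .
\end{equation}
Indeed, write $\bx_w=\pi\bz_w$ with $\bz_w\in Q$. By Farkas' lemma,
$(\by_u,\pi\bz)=\sum_ja_j(u)\varphi_j(\bz)$ on $V$, with $a_j(u)\ge0$. It
remains to put $\bz=\bz_w$.

In this section,
$$
L=\Bigl\lfloor\frac{\frac14\ln d-(\ln d)^{2/3}}{\ln t}\Bigr\rfloor,\quad
n=\Bigl\lfloor\frac{d-1}{2L+1}\Bigr\rfloor,\quad M=m^L,\quad
\lambda=\sqrt{6\ln M},
$$
and $s=s(n,L)$ and $\Lambda$ are given by~(\ref{eq.sL}). Fix a unit vector
$\be\in\re^n$ and put $\psi(\bxi)=\sqrt n\,(\be,\bxi)/\lambda$. For orthogonal
$n\times n$ matrices $U_{j,i}$, $1\le j\le2L$, and words $w=i_1\ldots i_L$,
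$u=i_{L+1}\ldots i_{2L}$, define
$$
F(u,w)=\psi\bigl(U_{2L,i_{2L}}\cdots U_{1,i_1}\be\bigr).
$$
The key fact is that a very small multiple of $F$, subtracted from the matrix
of ones, already has a large nonnegative rank. We prove it by the hyperplane
separation method (see~\cite{R}), using $F$ itself as the test matrix.

\begin{lemma}\label{l.rank}
For large $d$, the matrices $U_{j,i}$ can be chosen so that $|F|\le1$ and
$$
\rank_+\bigl[1-\delta F(u,w)\bigr]_{u,w}\ >\ M/d
\qquad\mbox{whenever}\quad
d^{-1/2}\exp\bigl((\ln d)^{2/3}\bigr)\le\delta\le\tfrac12 .
$$
\end{lemma}
{\tt Proof}. Put $\bx_w=U_{L,i_L}\cdots U_{1,i_1}\be$ and
$\by_u=(U_{2L,i_{2L}}\cdots U_{L+1,i_{L+1}})^T\be$, so that
$F(u,w)=\sqrt n\,(\by_u,\bx_w)/\lambda$. Angle brackets denote averages over
the words $u,w$ of length~$L$.

{\em Step 1. The choice of matrices}. Take them independent and Haar
distributed. Each $(\by_u,\bx_w)$ is distributed as a coordinate $\omega$ of a
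uniform unit vector of $\re^n$. Recall that
$$
\Pr\{\sqrt n|\omega|>\lambda\}\le2e^{-\lambda^2/2}=2M^{-3},\qquad
\E\,n\omega^2=1,\qquad \E\,n^2\omega^4\le3 .
$$
Hence $|F|\le1$ everywhere with probability at least $1-2/M$. The random
variable $\lambda^2\langle F^2\rangle$ has mean $1$ and second moment at
most~$3$. By the Paley--Zygmund inequality, it is at least $1/2$ with
probability at least $1/12$. Finally, apply Lemma~\ref{l.rip} to the first $L$
layers and to the last $L$ layers. For large $d$, we obtain a choice for which
$|F|\le1$, $\ \langle F^2\rangle\ge1/(2\lambda^2)$, and any sum of at most $s$
of the vectors $\bx_w$, or of the vectors $\by_u$, has norm at most
$\Lambda\sqrt s$.

{\em Step 2. One rank-one term}. Put $\varepsilon=s/M$. We may assume
$\varepsilon\le1$, since otherwise $M/d<1$ and there is nothing to prove.
Splitting an arbitrary set $S$ of words into groups of at most $s$, we get
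$\|\sum_{w\in S}\bx_w\|\le(|S|/s+1)\Lambda\sqrt s$. Integrate this over the
level sets of a function $b(w)\ge0$:
$$
\|\langle b\,\bx\rangle\|\ \le\ \frac{\Lambda}{\sqrt s}\,
\bigl(\langle b\rangle+\varepsilon\max b\bigr).
$$
The same holds for $\langle a\,\by\rangle$, where $a(u)\ge0$. So, with
$\eta=\Lambda^2\sqrt n/(\lambda s)$,
\begin{equation}\label{eq.rect}
|\langle abF\rangle|\ \le\
\eta\,\bigl(\langle ab\rangle+3\varepsilon\max a\,\max b\bigr).
\end{equation}
In particular, $|\langle F\rangle|\le4\eta$.

{\em Step 3. The sum}. Suppose that $H=1-\delta F=\sum_{j=1}^Na_j(u)b_j(w)$
with $a_j,b_j\ge0$ and $N\le M/d$. Then $N\varepsilon\le1$. As $H\le2$, we
have $\max a_j\max b_j\le2$. Summing~(\ref{eq.rect}) gives
$|\langle HF\rangle|\le\eta(\langle H\rangle+6N\varepsilon)\le8\eta$. Therefore
$$
\frac{\delta}{2\lambda^2}\ \le\ \delta\langle F^2\rangle\ =\
\langle F\rangle-\langle HF\rangle\ \le\ 12\eta .
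$$
Thus $\delta\le24\lambda\Lambda^2\sqrt n/s=d^{-1/2}\exp O(\sqrt{\ln d})$. For
large $d$, this contradicts the assumption on~$\delta$.
\eop

\noindent{\tt Proof of Theorem~\ref{th.lift}}. Fix the matrices from
Lemma~\ref{l.rank}. Write a vector of $\re^d$ as $(x_0,\bxi)$ with
$\bxi=(\bxi_0,\ldots,\bxi_{2L},\bxi')$, where $\bxi_j\in\re^n$ and $\bxi'$
consists of the remaining coordinates. Let $\theta=(1-\gamma)^2/t$,
$\ \varepsilon_1=1$, $\ \varepsilon_2=-1$, and $\varepsilon_i=0$ for $i>2$.
Define $A_i^0$ by the simultaneous substitutions
$$
\begin{array}{ll}
x_0\leftarrow x_0+\gamma\varepsilon_i\psi(\bxi_{2L}),\qquad&
\bxi_0\leftarrow\gamma\varepsilon_ix_0\be,\\[1mm]
\bxi_j\leftarrow\theta U_{j,i}\bxi_{j-1}\quad(1\le j\le2L),\qquad&
\bxi'\leftarrow0 .
\end{array}
$$
Since $\sum\varepsilon_i=0$, the mean matrix is the direct sum of $1$ and a
nilpotent matrix. So $\cA^0$ is normalized.

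Let $\|\bxi\|_*$ be the largest of the numbers $\|\bxi'\|$, $\|\bxi_j\|$ and
$|\psi(U_{2L,i_{2L}}\cdots U_{j+1,i_{j+1}}\bxi_j)|$, over $0\le j\le2L$ and
all choices of letters. For $j=2L$ the product is empty. Passing from one
block to the next by $U_{j,i}$ does not increase this norm. The vector $\be$
placed in block $0$ has norm $1$, because $|F|\le1$. Hence, if $x_0=1$ and
$\|\bxi\|_*\le1$, then the image has $x_0\ge1-\gamma$ and
$\|\bxi\|_*\le\max\{\gamma,\theta\}=\theta$. As $t\theta<1-\gamma$,
Lemma~\ref{l.norm} applies.

For a normalized family $\cA$ and $|u|=|w|=L$, put
$$
H_{\cA}(u,w)=(\be_0,\,A_1A_uA_wA_2\,\be_0).
$$
Let us compute this matrix for $\cA^0$. The factor $A_2^0$ places $-\gamma\be$
in block~$0$. During the next $2L$ steps this vector travels to block $2L$,
while $x_0$ remains equal to~$1$. The last factor $A_1^0$ then gives
$$
H_{\cA^0}=1-\delta F,\qquad \delta=\gamma^2\theta^{2L}\ \ge\
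C^{-1}\gamma^2d^{-1/2}\exp\bigl(2(\ln d)^{2/3}\bigr).
$$
By Lemma~\ref{l.rank}, $\rank_+H_{\cA^0}>M/d$ for large~$d$.

The matrices of nonnegative rank at most $M/d$ form a closed set. Indeed,
normalizing $\max a_j=1$ keeps all the factors bounded along a convergent
sequence. Therefore $\rank_+H_{\cA}>M/d$ for all normalized $\cA$ close
to~$\cA^0$.

Let $P$ be an invariant cone of such a family. By Lemma~\ref{l.pos}, we may
assume that $A_wA_2\be_0\in P$ and $(A_1A_u)^T\be_0\in P^*$.
By~(\ref{eq.yan}), every lift of $P$ has size greater than $M/d$, which is the
required bound. As in Section~5, every neighbourhood of $\cA^0$ contains a
nonempty open set of irreducible families.
\eop

\sect{7. Applications}

\noindent\textbf{Algorithms for the invariant cone problem}. The Polyhedral
Cone Algorithm of~\cite{MP} works, up to a change of basis, with the scaled
matrices $E_tA_i$. Here $E_t=tI-(t-1)\bv\bv^{*T}$, and $\bv,\bv^*$ are the
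right and left Perron eigenvectors of $\bar A$ with $(\bv^*,\bv)=1$. Our
examples tolerate this scaling.

\begin{cor}\label{c.alg}
Fix $m\ge2$ and $t>1$. For all large $d$, there is an irreducible family of
$m$ nonsingular integer $d\times d$ matrices such that the scaled matrices
$E_tA_i$ share an invariant cone, but every polyhedral invariant cone of $\cA$
has at least $d^{\,\kappa/2-1-o(1)}$ edges. There is also such a family for
which every lift of an invariant cone has size at least
$d^{\,\kappa/4-1-o(1)}$.
\end{cor}
{\tt Proof}. For both families $\cA^0$ above, $E_t=\diag(1,t,\ldots,t)$. The
assumption of Lemma~\ref{l.norm} says that $E_tA_i^0$ maps $K\setminus\{0\}$
into $\inte K$. This persists nearby, since $E_t$ depends continuously on the
family. Choose a nearby nonsingular rational family in the open set of
Theorem~\ref{th.edges} or~\ref{th.lift}, and multiply it by a common
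denominator.
\eop

\begin{remark}{\em
Theorem~\ref{th.upper} is an existence result whose proof uses the cone~$K$.
We do not claim that the algorithm of~\cite{MP} attains its bounds. Also, the
theorem assumes contraction in the Hilbert metric. Lemma~\ref{l.norm} derives
this from the scaling condition only for cones that are symmetric about the
scaling axis.}
\end{remark}

\noindent\textbf{Nonnegative realizations}. For a normalized $t$-contracting
family, the numbers $m^{-|w|}(\be_0,A_w\be_0)$ are the word probabilities of a
stationary random process. A {\em nonnegative realization of size $N$}
consists of nonnegative $N\times N$ matrices $G_i$ and nonnegative vectors
$\ba,\bc$ such that $(\be_0,A_w\be_0)=(\ba,G_w\bc)$ for all~$w$. This is the
matrix form of a hidden Markov model with $N$ states. The classical
construction takes one state for each edge of an invariant cone~\cite{BF}.
Equivariant lifts halve the leading term of the resulting exponent, and no
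construction does better.

\begin{cor}\label{c.real}
Fix $m\ge2$ and $t>1$. As $d\to\infty$, every normalized $t$-contracting
family of $m$ matrices of size $d\times d$ has a nonnegative realization of
size at most $d^{\,\kappa/4+1+o(1)}$. For some such families, every
nonnegative realization has size at least $d^{\,\kappa/4-1-o(1)}$.
\end{cor}
{\tt Proof}. Take the equivariant lift from Theorem~\ref{th.upper}, and put
$\varphi=(\varphi_1,\ldots,\varphi_N)$. By Lemma~\ref{l.pos}, we may assume
$\be_0\in P\cap P^*$. Farkas' lemma gives $G_i\ge0$ and $\ba\ge0$ such that
$\varphi\hat A_i=G_i\varphi$ and $(\be_0,\pi\bz)=(\ba,\varphi(\bz))$ on~$V$.
Take $\bc=\varphi(\bz_0)$, where $\bz_0\in Q$ and $\pi\bz_0=\be_0$. Conversely,
a realization of size $N$ implies $\rank_+H_{\cA}\le N$ for the matrix
$H_{\cA}$ of Section~6.
\eop

\noindent\textbf{Polytope Lyapunov norms}. Let $B_1,\ldots,B_m$ be matrices
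that are nonexpanding in some norm. A full-dimensional polytope $D=-D$ with
$B_iD\subset tD$ for all $i$ certifies that their joint spectral radius is at
most~$t$. We call it a {\em $t$-certificate}.

\begin{cor}\label{c.jsr}
Fix $m\ge2$ and $t>1$. Any $m$ matrices that are nonexpanding in a common norm
on $\re^{d-1}$ have a $t$-certificate with $O(d^{\,\kappa/2+1})$ vertices, and
a $t$-certificate $D$ such that $\hat D$ has a lift of size
$O(d^{\,\kappa/4+1})$. In the worst case, these sizes are at least
$d^{\,\kappa/2-1-o(1)}$ and $d^{\,\kappa/4-1-o(1)}$ respectively.
\end{cor}
{\tt Proof}. For the upper bounds, apply Lemma~\ref{l.graph} to one node with
$m$ loops, with $T_i=B_i/t$, $\theta=1/t$, $\ba_e=0$ and $b_e=0$. The
construction is then centrally symmetric.

For the lower bound on vertices, take $B_i=W_i$ from Section~5. The cone
$\hat D$ is invariant for the family $\cA^0$ of that section. Step~2 of the
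proof of Theorem~\ref{th.edges} applies, since irreducibility was used there
only to write the cone in the form $\hat D$.

For lifts, use the notation of Section~6 and define $B_i$ by
$\bxi_0\leftarrow\psi(\bxi_{2L})\be$, $\ \bxi_j\leftarrow U_{j,i}\bxi_{j-1}$,
$\ \bxi'\leftarrow0$. These matrices are nonexpanding in $\|\cdot\|_*$. Let
$R>0$ be the maximum of $\psi(\bxi_{2L})$ on $D$, attained at~$\bp$. The
points $t^{-L-1}B_wB_1\bp$ belong to $D$, and the affine functions
$1-R^{-1}\psi\bigl((t^{-L}B_u\bxi)_{2L}\bigr)$ are nonnegative on~$D$. Their
values at those points form the matrix $1-t^{-2L-1}F$. It remains to apply
Lemma~\ref{l.rank} and~(\ref{eq.yan}).
\eop

\end{document}
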